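# On Constant Gaps for Two-way Gaussian Networks: The Gain from Adaptation is Bounded Exactly on Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which connectivity graphs make adaptation nearly useless in a two-way Gaussian network. Every node is full-duplex, has one antenna, hears the superposition of its neighbors, and may have an independent message for each neighbor. We show that the gain of full adaptation over non-adaptive coding is bounded uniformly in the channel gains if and only if the graph is a forest. For a forest with $N$ nodes and maximum degree $\Delta$, an explicit polytope approximates the whole capacity region, and non-adaptive codes lose at most $N(17\log\Delta+57)$ bits per message. In the linear deterministic model this polytope is the exact capacity region of the forest, with or without adaptation. We also classify all sixteen choices of adaptive nodes in the two-way Gaussian interference channel, whose graph is a four-cycle. The gain is exactly zero if no two adaptive nodes are adjacent, and is otherwise unbounded over the channel gains.

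## I. Introduction

A node in a two-way network listens while it talks, so its inputs may depend on its past outputs [2]. For one Gaussian link this freedom is worthless [3]. Cheng and Devroye [1] looked for larger networks with a similar property. For the symmetric rate of the symmetric two-way Gaussian interference channel (IC), they showed that non-adaptive codes lose at most two bits. Their comparison is with full adaptation in some regimes and with partial adaptation in the others.

Such results have been found one network at a time. We ask instead: *which connectivity graphs keep the value of adaptation bounded, whatever the channel gains?*

### A. Previous work on two-way networks

Adaptation does not enlarge the capacity region of the linear deterministic two-way multiple access/broadcast channel (MAC/BC) or two-way Z channel [4]. In the Gaussian MAC/BC it adds at most half a bit to the sum-rate in each direction [4]. The graphs of these networks are the paths on three and four nodes. Further channels that need no adaptation appear in [8], [9]. On the other hand, adaptation can give large gains on the four-cycle [4]–[6] and on the triangle [7].

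### B. Contributions

For single-antenna networks with messages between neighbors, we prove the following.

- On every forest, the linear deterministic capacity region is an explicit polytope, and it is achieved without adaptation (Theorem 7).
- On every forest, a polytope of the same form gives the Gaussian capacity region to within a constant independent of the gains, with or without adaptation (Theorem 8).
- On every other graph, the gain from adaptation is unbounded over the channel gains (Theorem 9).
- In the two-way IC, the partial adaptation of [1] is exactly useless. The two patterns left open in [1] can both give unbounded gains (Theorems 10 and 11).

The main difficulty is the converse for forests. An adaptive node may forward what one neighbor knows and another does not, so its signal looks different to each of them. We introduce a discounted entropy that assigns the node a single non-adaptive description, valid for all of its neighbors at once.

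### C. Related Work

The closest capacity results are those of Bresler, Parekh and Tse [10] for the one-way many-to-one and one-to-many ICs without feedback. Both are trees, and their many-to-one gap for $K$ users is $(2K+5)\log K$. Theorem 8 has a gap of the same order and covers every tree, messages on all links, and adaptation. We know of no earlier solution for general trees, even without adaptation.

A graph characterization of a different property, the optimality of time division when transmitters know only the topology, is given in [11]. Bounded feedback gains for unicast and multiple access traffic in multi-hop networks are shown in [12]. The feedback patterns of the one-way IC are compared in [13], and one scheme in Theorem 11 is adapted from there.

We also borrow signal levels from [14], alignment and decoding of sums from [10], [15], channel simulation by rejection sampling as in [16], and the rectangle property of two-party protocols [17]. The minimization that defines the discounted entropy is a standard operation on submodular functions [18].

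## II. Channel Model

Let $G=(\mathcal V,\mathcal E)$ be a simple graph with $N$ nodes, none isolated. Node $t$ has degree $\Delta_t\le\Delta$, and $s\sim t$ denotes adjacency. A *link* is an ordered pair $(s,t)$ with $s\sim t$. At each channel use,
$$Y_t=\sum_{s\sim t}g_{st}X_s+Z_t .$$
The gains $g_{st}$ are arbitrary nonzero complex numbers, known to all nodes. The noises are $\mathcal{CN}(0,1)$, independent across nodes and time, and $\frac1n\sum_i E|X_{s,i}|^2\le1$. We omit self-interference, which a node can subtract. Logarithms are to base 2.

Each link carries an independent uniform message $M_{st}$ of rate $R_{st}\ge0$. A link of rate zero carries only interference or feedback. Write $M_s=(M_{st})_{t\sim s}$.

Given a set $\mathcal A\subseteq\mathcal V$ of adaptive nodes, $X_{s,i}$ is a function of $(M_s,Y_s^{i-1})$ if $s\in\mathcal A$. The other nodes are *restricted*: their inputs depend on $M_s$ alone. Node $t$ decodes $(M_{st})_{s\sim t}$ from $(M_t,Y_t^n)$. Let $\mathcal C_{\mathcal A}$ be the capacity region under vanishing average error probability. The *gain from adaptation is at most* $\gamma$ if $R\in\mathcal C_{\mathcal A}$ implies $(R-\gamma)^+\in\mathcal C_\emptyset$, where the operations are componentwise.

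The two-way IC of [1] is the cycle $1,2,3,4$, with messages on the edges $\{1,2\}$ and $\{3,4\}$.

*Layers.* Let $G$ be a forest. Split each node into a transmitter and a receiver, and draw one edge for each link. The resulting graph $\tilde G$ consists of two copies of $G$, so it is a forest. Working outward from its roots, we can write $g_{st}=\alpha_s/\beta_t$ for all links. Put
$$\tau_s=\lceil\log|\alpha_s|\rceil,\qquad \nu_t=\lfloor\log|\beta_t|\rfloor .$$
Let $\lambda_0<\dots<\lambda_L$ be the distinct values among these integers, so that $L<2N$. Define $a_s$ and $b_t$ by $\lambda_{a_s}=\tau_s$ and $\lambda_{b_t}=\nu_t$. Layer $j\in\{1,\dots,L\}$ has *width* $w_j=2(\lambda_j-\lambda_{j-1})$.

*Deterministic model.* Given indices $a_s,b_t$ and integer widths $w_j$, node $s$ sends $w_j$ bits in each layer $j\le a_s$. Node $t$ receives the modulo-2 sum of its neighbors' bits in each layer $j>b_t$. Every linear deterministic network [14] on a forest has this form: write its link strengths as $n_{st}=\tau_s-\nu_t$ and take $w_j=\lambda_j-\lambda_{j-1}$.

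*The polytope.* Let $\mathcal P(w)$ be the set of rate tuples $R_{st}=\sum_jd_{st}(j)$ for which there are numbers $x_s(j),d_{st}(j)$ with
$$0\le d_{st}(j)\le x_s(j)\le w_j,\qquad x_s(j)=0\ \ (j>a_s),\qquad d_{st}(j)=0\ \ (j\le b_t),\tag{1}$$
$$\sum_{j>k}\sum_{t\sim s}d_{st}(j)\le\sum_{j>k}x_s(j)\qquad\text{for all }s\text{ and }k\ge0,\tag{2}$$
$$\sum_{b_t<j\le k}\Big[\sum_{s\sim t}d_{st}(j)+\max_{s\sim t}\big(x_s(j)-d_{st}(j)\big)\Big]\le\sum_{b_t<j\le k}w_j\qquad\text{for all }t\text{ and }k>b_t.\tag{3}$$

Informally, $x_s(j)$ is the information that first appears in layer $j$ when the signal of $s$ is read from the top, and $d_{st}(j)$ is the part wanted by $t$. The maximum in (3) expresses alignment of the unwanted parts. The bracket in (3) equals $\max_u[x_u(j)+\sum_{s\ne u}d_{st}(j)]$, so $\mathcal P(w)$ is closed under decreasing rates.

## III. Outer bounds

In this section $G$ is a forest and all nodes adapt. Set
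$$\kappa=2\log\Delta,\qquad c_t=\Delta_t(3\log\Delta+9)$$
in the Gaussian model, and $\kappa=c_t=0$ in the deterministic model. The first lemma lets us treat the two models together.

**Lemma 1.** *Any code can be run, with the same error probability, using common randomness $\Omega$ independent of the messages, digits $D_{s,i}(j)$, side symbols $J_{st,i}$ and discrete observations $O_{t,i}$, as follows. Write $D(>k)$ for the digits in layers above $k$, and put $T_{st,i}=(D_{s,i}(>b_t),J_{st,i})$.*

*(a) The digits and side symbols of $s$ at time $i$ are functions of $(\Omega,M_s,O_s^{i-1})$. The observation $O_{t,i}$ is a function of $(T_{st,i})_{s\sim t}$ and contains every $J_{st,i}$. Node $t$ decodes from $(\Omega,M_t,O_t^n)$.*

*(b) $D_{s,i}(j)$ takes at most $2^{w_j}$ values, and is zero for $j>a_s$.*

*(c) For $k\ge b_t$,*
$$\sum_iH\big(O_{t,i}\,\big|\,(D_{s,i}(>k))_{s\sim t}\big)\le n\Big(c_t+\sum_{b_t<j\le k}w_j\Big).$$

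*(d) Let $j>b_t$ and $u\sim t$. Given $O_{t,i}$ and the digits $D_{s,i}(>j-1)$ of the other neighbors $s$ of $t$, the digit $D_{u,i}(j)$ has at most $2^\kappa$ possible values.*

*Proof.* In the deterministic model, take the layers of $X_s$ as digits and $O_t=Y_t$, with no $\Omega$ or $J$.

In the Gaussian model, drop the time index and apply floors to real and imaginary parts separately. Define
$$B_s=\lfloor2^{-\tau_s}\alpha_sX_s\rfloor,\qquad \xi_s=\alpha_sX_s-2^{\tau_s}B_s,\qquad Q_s(k)=\lfloor2^{-\lambda_k}\xi_s\rfloor,$$
and $D_s(j)=Q_s(j-1)-2^{\lambda_j-\lambda_{j-1}}Q_s(j)$. Then (b) holds, and $D_s(>k)$ and $Q_s(k)$ determine each other. Splitting the noise into $\Delta_t$ independent parts gives
$$2^{-\nu_t}\beta_tY_t=\sum_{s\sim t}\big[2^{\tau_s-\nu_t}B_s+Q_s(b_t)+\rho_{st}+Z_{st}\big].\tag{4}$$
Here $\rho_{st}\in[0,1)^2$ is a function of $X_s$, and $Z_{st}\sim\mathcal{CN}(0,\sigma^2)$ with $\sigma^2\ge1/\Delta$.

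We simulate $\rho_{st}+Z_{st}$. Let $\varphi$ be the density of $Z_{st}$ and let $\psi(z)=\sup_{\rho\in[0,1]^2}\varphi(z-\rho)$. Then
$$\mu:=\int\psi=\big(1+(\pi\sigma^2)^{-1/2}\big)^2\le2.5\Delta .$$
For each link and time, $\Omega$ contains independent samples $\zeta_1,\zeta_2,\dots$ of density $\psi/\mu$ and independent uniform variables $\theta_1,\theta_2,\dots$ on $[0,1]$. Let $K_{st}$ be the first $r$ with $\theta_r\le\varphi(\zeta_r-\rho_{st})/\psi(\zeta_r)$. Given the messages and the past, $\zeta_{K_{st}}$ has the law of $\rho_{st}+Z_{st}$, independently across links. The index $K_{st}$ is geometric with mean $\mu$, so $H(K_{st})\le\log(e\mu)\le\log\Delta+3$.

Set $J_{st}=(B_s,K_{st})$ and $O_t=(\sum_{s\sim t}Q_s(b_t),(J_{st})_{s\sim t})$. By (4), node $t$ can compute from $(\Omega,O_t)$ an output with the correct law, and run the original code on it. This proves (a).

If $\theta$ is an independent uniform point of $[0,1)^2$, then $|B_s+\theta|\le|X_s|+\sqrt2$, and $H(B_s)$ is the differential entropy of $B_s+\theta$. The time average of $H(B_s)$ is therefore at most $\log(\pi e(1+\sqrt2)^2)<6$. Given all $Q_s(k)$, each real coordinate of $\sum_sQ_s(b_t)$ has at most $\Delta2^{\lambda_k-\lambda_{b_t}}$ values. Since $2\log\Delta+\Delta_t(\log\Delta+9)\le c_t$, (c) follows.

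Finally, with $m=2^{\lambda_{j-1}-\lambda_{b_t}}$, each real coordinate of $\lfloor\sum_sQ_s(b_t)/m\rfloor-\sum_sQ_s(j-1)$ lies in $\{0,\dots,\Delta-1\}$. This gives (d). ∎

For the rest of the section all entropies are conditioned on $\Omega$. They are finite, since given $\Omega$ every variable is a function of the messages. Fano's inequality gives $H((M_{st})_{s\sim t}|M_t,O_t^n)\le n\epsilon$, where $\epsilon\to0$ along a sequence of reliable codes.

Fix an edge $\{s,t\}$. The *side of $s$* is the component of $s$ after this edge is deleted, and $M_{s|t}$ denotes the messages originating there. Put
$$\Pi^i=(T_{st}^i,T_{ts}^i),\qquad h_{ts,i}=H(T_{ts,i}|\Pi^{i-1}).$$

**Lemma 2.** *All digits and side symbols produced on the side of $s$ up to time $i$ are functions of $(M_{s|t},T_{ts}^{i-1})$. For any function $A$ of this pair,*
$$H(T_{ts,i}|A)\ge h_{ts,i}.\tag{5}$$
*Moreover, $H(M_{st}|\Pi^n)\le n\epsilon$.*

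*Proof.* The first claim follows from Lemma 1(a) by induction, because no other edge joins the two sides. A transcript $\Pi^i$ therefore occurs exactly when each side, fed the other side's half of it, produces its own half. The message pairs that do so form a product set. Hence $M_{s|t}$ and $M_{t|s}$ are independent given $\Pi^i$.

It follows that $H(T_{ts,i}|M_{s|t},\Pi^{i-1})=h_{ts,i}$, which gives (5). It also follows that
$$H(M_{st}|\Pi^n)=H(M_{st}|\Pi^n,M_{t|s})\le H(M_{st}|M_t,O_t^n)\le n\epsilon.\qquad∎$$

For a set $S$ of pairs $(t,i)$ with $t\sim s$ and $i\le n$, let $T_S=(T_{ts,i})_{(t,i)\in S}$ and $h(S)=\sum_{(t,i)\in S}h_{ts,i}$. The *discounted entropy* at $s$ of a collection $A$ of variables is
$$f_s(A)=\min_S\big[H(A,T_S)-h(S)\big].\tag{6}$$
Let $f_{st}(A)$ be the same minimum over sets $S$ that involve only the neighbor $t$. For either function, write $f(A|A')=f(A,A')-f(A')$.

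**Lemma 3.** *The functions $f_s$ and $f_{st}$ are submodular, and $f(A)\le f(A')$ whenever $A$ is a function of $A'$. Furthermore:*

*(i) $H(A|A',T_{ts}^n)\le f_{st}(A|A')\le H(A|A')$, and $f_s(A|A')\le f_{st}(A|A')$.*

*(ii) $f_s(A)=H(A)$ for every subcollection $A$ of $M_s$, including the empty one.*

*(iii) For $U_i=D_{s,i}(>k)$, we have $f_{st}(U^n)\ge\sum_iH(U_i|U^{i-1},T_{ts}^{i-1})$.*

*(iv) $f_{st}(M_{st},T_{st}^n)\le\sum_ih_{st,i}+n\epsilon$.*

*Proof.* Monotonicity is inherited from $H$. If $S,S'$ are minimizers for $A,A'$, use $S\cup S'$ for $A\cup A'$ and $S\cap S'$ for $A\cap A'$. Submodularity follows because $H$ is submodular and $h$ is additive.

(i) Using a minimizer $S$ for $A'$ as a candidate for $(A,A')$ gives $f_{st}(A|A')\le H(A|A',T_S)\le H(A|A')$. Using a minimizer $S$ for $(A,A')$ as a candidate for $A'$ gives $f_{st}(A|A')\ge H(A|A',T_S)\ge H(A|A',T_{ts}^n)$. Next,
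$$f_s(A)=\min_{S'}\big[f_{st}(A,T_{S'})-h(S')\big],$$
where $S'$ ranges over sets not involving $t$. The first argument, with $f_{st}$ in place of $H$, gives the last inequality.

(ii) The choice $S=\emptyset$ gives $f_s(A)\le H(A)$. For any $S$, expand $H(T_S|A)$ in time order. By Lemma 2, the term of $(t,i)$ is at least $h_{ts,i}$.

(iii) Expand $H(U^n,T_S)$ in time order, placing $U_i$ before $T_{ts,i}$. By (5), the terms of $T_S$ sum to at least $h(S)$. The term of $U_i$ is at least $H(U_i|U^{i-1},T_{ts}^{i-1})$.

(iv) Take $S=\{t\}\times\{1,\dots,n\}$ and use $H(M_{st},\Pi^n)\le n\epsilon+\sum_i(h_{st,i}+h_{ts,i})$. ∎

**Theorem 4** (*Outer bound: full adaptation on a forest*). *Let*
$$w'_j=w_j+\kappa+\sum_{t:\,b_t=j-1}c_t .$$
*For every $R\in\mathcal C_{\mathcal V}$ there is $R'\in\mathcal P(w')$ with $R'_{st}\ge R_{st}-c_t$ on every link.*

*Proof.* Variables without a time index now denote whole blocks. Define
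$$nx_s(j)=f_s\big(D_s(j)\,\big|\,D_s(>j)\big),\qquad nv_{st}(j)=f_s\big(D_s(j)\,\big|\,D_s(>j),M_{st}\big),$$
and $d_{st}=x_s-v_{st}$. By Lemmas 1(b) and 3, $0\le d_{st}(j)\le x_s(j)\le w_j$, and $x_s(j)=0$ for $j>a_s$. Fix $k$ and put $U_s=D_s(>k)$. Telescoping and Lemma 3(ii) give
$$n\sum_{j>k}x_s(j)=f_s(U_s),\qquad n\sum_{j>k}d_{st}(j)=nR_{st}-f_s(M_{st}|U_s).\tag{7}$$

*Transmitter bound.* By submodularity and Lemma 3(ii),
$$\sum_{t\sim s}\big[nR_{st}-f_s(M_{st}|U_s)\big]\le f_s(M_s)-f_s(M_s|U_s)\le f_s(U_s).$$
With (7), this is (2).

*Receiver bound.* Fix $t$ and $k\ge b_t$. Below, $s$ ranges over the neighbors of $t$, and unmarked sums over $j$ range over $b_t<j\le k$. Define $\bar v_{st}(j)$ as $v_{st}(j)$, but with $f_{st}$ in place of $f_s$. Let $u(j)$ be a neighbor maximizing $v_{st}(j)$. We bound $\Phi=H((T_{st})_s|M_t)$ from both sides.

Expand $\Phi$ in time order and apply (5) with $s$ and $t$ exchanged. Then apply Lemma 3(iv):
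$$\begin{aligned}\Phi&\ge\sum_s\sum_ih_{st,i}\ \ge\ \sum_sf_{st}\big(M_{st},D_s(>b_t)\big)-n\Delta\epsilon\\
&=\sum_s\Big[f_{st}(U_s)+f_{st}(M_{st}|U_s)+n\sum_j\bar v_{st}(j)\Big]-n\Delta\epsilon .\end{aligned}\tag{8}$$

In the other direction, $O_t$ contains the side symbols, so
$$\begin{aligned}\Phi\le{}&H\big(O_t,(U_s)_s\,\big|\,M_t\big)+H\big((M_{st})_s\,\big|\,O_t,M_t\big)\\
&+\sum_jH\big((D_s(j))_s\,\big|\,(D_s(>j),M_{st})_s,O_t,M_t\big).\end{aligned}\tag{9}$$
Expand the first term in time order, placing the $U_{s,i}$ before $O_{t,i}$. Since $T_{ts}^{i-1}$ is a function of $(M_t,O_t^{i-1})$, Lemmas 3(iii) and 1(c) bound this term by
$$\sum_sf_{st}(U_s)+n\Big(c_t+\sum_jw_j\Big).$$
The second term is at most $n\epsilon$. In the $j$th summand of the third term, expose the digit of $u(j)$ last. It costs at most $n\kappa$ by Lemma 1(d). By Lemma 3(i), the digit of each other neighbor costs at most
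$$H\big(D_s(j)\,\big|\,D_s(>j),M_{st},T_{ts}\big)\le n\bar v_{st}(j).$$

Now compare (8) and (9). The terms $f_{st}(U_s)$ cancel, as do all $\bar v_{st}(j)$ with $s\ne u(j)$. The discounted entropies that remain are conditional ones, so by Lemma 3(i) we may replace $f_{st}$ by $f_s$. Using (7),
$$\sum_s\Big[R_{st}-\sum_{j>k}d_{st}(j)\Big]+\sum_j\max_sv_{st}(j)\le c_t+\sum_j(w_j+\kappa)+(\Delta+1)\epsilon.\tag{10}$$

Put $R'_{st}=\sum_{j>b_t}d_{st}(j)$. Each bracket in (10) is nonnegative by (7), so the case $k=b_t$ gives
$$0\le R_{st}-R'_{st}\le c_t+(\Delta+1)\epsilon .$$
For $k>b_t$, each bracket is at least $\sum_{b_t<j\le k}d_{st}(j)$. Thus (10) gives (3) with widths $w'$, up to $(\Delta+1)\epsilon$. Reset $d_{st}(j)=0$ for $j\le b_t$, which preserves (2). The variables $x,d$ are bounded, and a subsequential limit as $n\to\infty$ completes the proof. ∎

**Remark 5.** One may read (6) as conditioning on what is new in the neighbors' signals, but not on their echo of node $s$. Conditioning on those signals in full could reveal $M_s$ and destroy Lemma 3(ii). Not conditioning at all would count information that $s$ merely returns to $t$, and destroy Lemma 3(iv).

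## IV. Capacity to within a constant gap

We first match Theorem 4 with non-adaptive codes, and then turn to graphs with cycles. Table I collects the results.

### A. Forests: the deterministic model

Let $W=W_1\oplus\dots\oplus W_L$ be a vector space over a finite field $\mathbb F$, and put $F_k=W_1\oplus\dots\oplus W_k$. A *linear code* is a family of subspaces $E_{st}\subseteq F_{a_s}$ with the following property. If each node $s$ sends $\sum_{t\sim s}e_{st}$ with $e_{st}\in E_{st}$, then each $t$ can recover $(e_{st})_{s\sim t}$ from the sum of its neighbors' vectors modulo $F_{b_t}$.

**Lemma 6.** *Let $G$ be a forest, let $0\le w\le w'$ be any real widths, and let $R\in\mathcal P(w')$. For every finite field $\mathbb F$ and $\eta>0$, there are arbitrarily large $n$ and linear codes with*
$$\log|W_j|\le nw_j,\qquad \log|E_{st}|\ge n\Big(R_{st}-\sum_j(w'_j-w_j)-\eta\Big).$$

*Proof.* First suppose that $(x,d)$ is an integer solution of (1)–(3) with widths $\dim W_j$. We construct a code with $\dim E_{st}=\sum_jd_{st}(j)$.

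The *profile* of a subspace $V$ is the function $j\mapsto\dim(V\cap F_j)-\dim(V\cap F_{j-1})$. A pair $I\subseteq V$ has *type* $(s,t)$ if $V$ has profile $x_s$ and $I$ has profile $x_s-d_{st}$. We will use the fact that no vector space is the union of two proper subspaces.

*1) One transmitter.* We find pairs $I_{st}\subseteq V_s$ of type $(s,t)$, for $t\sim s$, such that
$$V_s\to\bigoplus_{t\sim s}V_s/I_{st}\quad\text{is onto}.\tag{11}$$
Take any $V_s$ of profile $x_s$. Let $\Lambda_j$ be the space of functionals on $V_s$ that vanish on $V_s\cap F_{j-1}$. Its dimension is $\sum_{l\ge j}x_s(l)$. For $j=L,\dots,1$ and each $t$, choose $d_{st}(j)$ elements of $\Lambda_j$, one at a time, outside both

- the span of all functionals chosen so far, and
- $\Lambda_{j+1}$ plus the span of those chosen so far for $t$.

These subspaces of $\Lambda_j$ are proper, by (2) and (1) respectively. Let $I_{st}$ be the common kernel of the functionals of $t$. Their restrictions to $V_s\cap F_j$ have rank $\sum_{l\le j}d_{st}(l)$, so the type is correct. All the functionals are independent, which gives (11).

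*2) One receiver.* Separately, we find pairs $I_{st}\subseteq V_s$ of type $(s,t)$, for $s\sim t$, such that
$$\bigoplus_{s\sim t}V_s/I_{st}\to W/\Gamma\quad\text{is one-to-one, where }\Gamma=F_{b_t}+\sum_{s\sim t}I_{st}.\tag{12}$$
Fix a basis of each $W_j$. Let $I_{st}$ be spanned by the first $x_s(j)-d_{st}(j)$ basis vectors of each $W_j$. For $j=b_t+1,\dots,L$ and each $s$, choose $d_{st}(j)$ vectors of $F_j$, one at a time, outside both

- $\Gamma\cap F_j$ plus the span of all vectors chosen so far, and
- $F_{j-1}+(I_{st}\cap F_j)$ plus the span of those chosen so far for $s$.

The codimension of $\Gamma\cap F_j$ in $F_j$ is
$$\sum_{b_t<l\le j}\Big[\dim W_l-\max_s\big(x_s(l)-d_{st}(l)\big)\Big],$$
so the first subspace is proper by (3). The second is proper by (1). Let $V_s$ be spanned by $I_{st}$ and the vectors chosen for $s$. The second condition gives the correct type, and the first gives (12).

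*3) Gluing.* Given a pair $I\subseteq V$, choose for each $j$ a basis of $F_j/F_{j-1}$. Take as many representatives as possible from $I\cap F_j$, then from $V\cap F_j$, then from $F_j$. Together they form a basis of $W$, and $I$, $V$ and each $F_j$ are spanned by subsets whose positions depend only on the type. Hence any two pairs of the same type are related by an automorphism of $W$ preserving every $F_j$. Such automorphisms preserve (11) and (12).

Traverse each component of $\tilde G$ from a root. Each new vertex is joined to exactly one earlier vertex. Apply an automorphism to the new vertex's configuration so that the two pairs on this link coincide. At the end, a single family $(V_s,I_{st})$ satisfies (11) and (12) everywhere.

By (11), choose $E_{st}\subseteq V_s\cap\bigcap_{t'\ne t}I_{st'}$ mapping isomorphically onto $V_s/I_{st}$. The profile of $V_s$ shows that $V_s\subseteq F_{a_s}$. The vector sent by $s$ equals $e_{st}$ modulo $I_{st}$, so (12) lets $t$ decode.

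*4) General widths.* Divide $x,d,w'$ by $\log|\mathbb F|$, and increase the widths slightly to rational values. Then (1)–(3) define a rational polytope, and we may replace $(x,d)$ by a nearby rational point of it. Multiply by a large common denominator $n$ and apply steps 1–3.

Finally, delete coordinates until $\dim W_j=\lfloor nw_j/\log|\mathbb F|\rfloor$, and restrict each $E_{st}$ to the vectors that vanish on the deleted coordinates. Decodability is preserved, and each $E_{st}$ loses at most one dimension per deleted coordinate. ∎

**Theorem 7.** *In the deterministic model on a forest, $\mathcal C_{\mathcal V}=\mathcal C_\emptyset=\mathcal P(w)$.*

*Proof.* Theorem 4, with $\kappa=c_t=0$, gives $\mathcal C_{\mathcal V}\subseteq\mathcal P(w)$. Lemma 6, with $\mathbb F=\mathbb F_2$ and $w'=w$, gives $\mathcal P(w)\subseteq\mathcal C_\emptyset$. ∎

### B. Forests: the Gaussian model

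**Theorem 8.** *Consider a Gaussian network on a forest, with arbitrary gains. Put $\gamma_1=N(13\log\Delta+27)$ and $\gamma_2=N(4\log\Delta+30)$. Then*
$$R\in\mathcal C_{\mathcal V}\ \Rightarrow\ (R-\gamma_1)^+\in\mathcal P(w),\qquad R\in\mathcal P(w)\ \Rightarrow\ (R-\gamma_2)^+\in\mathcal C_\emptyset .$$
*In particular, the gain from adaptation is at most $N(17\log\Delta+57)$ bits per message.*

*Proof.* Take $R'\in\mathcal P(w')$ from Theorem 4. Since $L<2N$ and $\sum_t\Delta_t<2N$,
$$\sum_j(w'_j-w_j)\le N(10\log\Delta+18),\qquad c_t\le N(3\log\Delta+9).$$
By Lemma 6 over $\mathbb F_2$, the tuple $(R-\gamma_1)^+$ is achievable in the deterministic model with widths $w$. By Theorem 7 it lies in $\mathcal P(w)$.

For the second claim, let $\delta_j=w_j/2$ and fix a prime $p\ge\max_j2^{\delta_j}$. Apply Lemma 6 over $\mathbb F_p$ to reduce the widths from $w_j$ to $(w_j-2\log\Delta-15)^+$. This costs at most $\gamma_2+\eta$ per message. It remains to deliver to each $t$ the sum of its neighbors' $W_j$-components, for every $j>b_t$.

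*Codes for the layers.* Put $r_j=(2\Delta+16)p2^{-\delta_j}$. By comparing volumes, the ball of radius $2r_j\sqrt n$ in $\mathbb R^n$ contains at most
$$\big(\sqrt{2\pi e}\,(2r_j+\tfrac12)\big)^n\le\big(151\Delta\,p2^{-\delta_j}\big)^n$$
integer points. Suppose $m\log p\le n(\delta_j-\log(151\Delta))$. A union bound over random linear maps then gives a map $\mathbb F_p^m\to\mathbb F_p^n$ that sends no nonzero vector to the reduction of such a point.

We use this code on both the real and the imaginary part. As $2\log151<15$, the two copies carry $W_j$ for large $n$. Layers with $W_j=0$ stay silent.

*Encoding.* Let $y_{s,j}\in\{0,\dots,p-1\}^n$ be the codeword of node $s$ for the real part of layer $j$. Set
$$\operatorname{Re}(\alpha_sX_s^n)=\sum_{j\le a_s}2^{\lambda_j-3}\,y_{s,j}/p,$$
and likewise for the imaginary part. Each real coordinate lies in $[0,2^{\tau_s-2})$, and $|\alpha_s|>2^{\tau_s-1}$. Hence $|X_{s,i}|<1$.

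*Decoding.* Node $t$ finds $\sigma_j=\sum_{s\sim t}y_{s,j}\bmod p$ for $j=L,\dots,b_t+1$ in turn. From $\operatorname{Re}(\beta_tY_t^n)$ it subtracts $\sum_{l>j}2^{\lambda_l-3}\sigma_l/p$. It then multiplies by $p2^{3-\lambda_j}$ and reduces modulo $p$.

The higher layers vanish, because the $\lambda_l$ are integers. What remains is the codeword $\sigma_j$ plus a perturbation. The lower layers contribute at most $2\Delta p2^{-\delta_j}$ per coordinate. Since $|\beta_t|<2^{\lambda_{j-1}+1}$, the noise contributes norm at most $16p2^{-\delta_j}\sqrt n$ with probability tending to one. The perturbation then has norm at most $r_j\sqrt n$, so $\sigma_j$ is determined uniquely. The imaginary part is treated in the same way. ∎

### C. Graphs with a cycle

A cycle allows an unbounded gain even when none of its edges carries a message. The next theorem therefore also covers $K$-pair interference networks, in which the message edges form a perfect matching.

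**Theorem 9.** *Suppose $G$ has a cycle, and let $\mathcal E_0\subseteq\mathcal E$ cover every node. For every $\gamma$ there are gains with $g_{st}=g_{ts}$, and a tuple $R\in\mathcal C_{\mathcal V}$ supported on $\mathcal E_0$, such that $(R-\gamma)^+\notin\mathcal C_\emptyset$.*

*Proof.* Edges not mentioned below have gain 1.

Suppose some $\{s,t\}\in\mathcal E_0$ lies on a cycle. Give the other edges of that cycle gain $\sqrt P$. Decoding and forwarding along them, one hop at a time, achieves $R_{st}=\frac1N\log(1+P)$. Without adaptation, revealing all other messages to $t$ shows that $R_{st}\le1$. Let $P\to\infty$.

Otherwise, take an edge $\{u,t\}$ of a cycle, and edges $\{u,u'\},\{s,t\}\in\mathcal E_0$. These two edges lie on no cycle, so $u'$ and $s$ are distinct, nonadjacent and off the cycle. Give the three edges gain $\sqrt P$. Without adaptation, revealing all other messages gives
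$$\begin{aligned}n(R_{st}+R_{uu'}-\epsilon)&\le I\big(X_s^n;\sqrt P(X_s^n+X_u^n)+Z^n\big)+I\big(X_u^n;\sqrt PX_u^n+Z^n\big)\\&=I\big(X_s^n,X_u^n;\sqrt P(X_s^n+X_u^n)+Z^n\big)\le n\log(1+2P).\end{aligned}$$
Make the rest of the cycle strong enough to relay $M_{uu'}$ to $t$ in the first quarter of the block. In the remaining time $s$ and $u$ transmit together, and $t$ cancels $X_u$. Each message gets rate $\frac34\log(1+P)$. Again let $P\to\infty$. ∎

Theorems 8 and 9 together prove that the gain from full adaptation is bounded over all channel gains exactly when $G$ is a forest.

### D. Partial adaptation

Restricting some nodes can remove the effect of a cycle entirely.

**Theorem 10.** *If $G$ has no triangle and no two nodes of $\mathcal A$ are adjacent, then $\mathcal C_{\mathcal A}=\mathcal C_\emptyset$ for all gains.*

*Proof.* A node $r\in\mathcal A$ hears only restricted nodes. As in [1, Lemma 1], it follows that
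$$X_r^n=\phi_r\big(M_r,(M_u)_{u\sim r},Z_r^n\big)$$
for some function $\phi_r$. Let $(M',Z')$ be an independent copy of all messages and noises, known to everyone. Let each $r\in\mathcal A$ send $\phi_r(M_r,(M'_u)_{u\sim r},Z_r'^{\,n})$ instead.

The outputs at nodes of $\mathcal A$ are unchanged. A restricted node $t$ uses its old decoder with $M'_t$ in place of $M_t$. Its error event involves the true messages of its neighbors, and the copied messages of $t$ and of the neighbors of its adaptive neighbors. These two sets of nodes are disjoint, because $G$ has no triangle. Averaged over $(M',Z')$, every node therefore has the same error probability and power as before.

Each value of $(M',Z')$ gives a non-adaptive code. By Carathéodory's theorem, some $N+2$ of these codes, with weights $\mu_a$, reproduce the $N$ average powers and the sum of the error probabilities. Use the $a$th code in $\lfloor K\mu_a\rfloor$ out of $K$ blocks, and stay silent in the rest. The power constraints hold, and a fraction at least $1-(N+2)/K$ of each rate is kept. For fixed $K$, the error probability vanishes as $n\to\infty$. Let $K\to\infty$. ∎

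In particular, under the partial adaptation of [1], where $\mathcal A=\{2,4\}$, the capacity region is exactly the product of the two one-way IC regions. Cheng and Devroye left open what happens when nodes $1,2$ or nodes $1,4$ are the restricted ones.

**Theorem 11.** *In the two-way Gaussian IC, the gain from adaptation is zero for all gains if $\mathcal A\subseteq\{1,3\}$ or $\mathcal A\subseteq\{2,4\}$. For every other $\mathcal A$ it is unbounded over the channel gains, which need not be symmetric.*

*Proof.* The first claim is Theorem 10. For the second, by symmetry it suffices to treat $\mathcal A=\{1,2\}$ and $\mathcal A=\{1,4\}$. For $\{1,2\}$, relay $M_{34}$ along $3\to2\to1\to4$, as in Theorem 9.

For $\{1,4\}$ we adapt the cross-link feedback idea of [13]. Take $P\ge4$ and
$$g_{12}=g_{34}=P,\qquad g_{14}=g_{32}=\sqrt P,\qquad g_{41}=\sqrt{1+2P}.$$
Without adaptation the forward direction is a one-way IC with $\mathtt{SNR}=P^2$ and $\mathtt{INR}=P$. The bound of [19] gives
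$$R_{12}+R_{34}\le2\log\Big(1+\mathtt{INR}+\frac{\mathtt{SNR}}{1+\mathtt{INR}}\Big)\le2\log(1+2P).$$

With adaptation we use two blocks, and node 2 stays silent. Take four independent unit-power Gaussian codebooks. The codewords $C_1,C_2$ carry the two halves of $M_{12}$, and $U_1,U_2$ both carry $M_{34}$.

In the first block, $X_1=C_1$ and $X_3=U_1/\sqrt P$. Node 2 decodes $C_1$ at rate $\log(1+P^2/2)$. Node 4 forwards $Y_4/\sqrt{1+2P}$ with a delay of one symbol. Node 1 removes $C_1$ and decodes $M_{34}$ at rate $\log(1+P/2)$.

In the second block, $X_3=U_2$ and $X_1=C_2/\sqrt2-U_2/\sqrt P$. Then
$$Y_2=PC_2/\sqrt2+Z_2,\qquad Y_4=(P-1)U_2+\sqrt{P/2}\,C_2+Z_4,$$
which support the same two rates. The sum-rate is
$$\log(1+P^2/2)+\tfrac12\log(1+P/2)\ge\tfrac52\log P-\tfrac32 .$$
Its excess over $2\log(1+2P)$ is unbounded. ∎

**Table I.** Largest gain from adaptation over all channel gains.

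| Graph and model | Adaptive nodes | Gain per message (bits) |
|---|---|---|
| Forest, deterministic | any | $0$ |
| Forest, Gaussian | any | at most $N(17\log\Delta+57)$ |
| Has a cycle, Gaussian | all | unbounded |
| Triangle-free, Gaussian | no two adjacent | $0$ |
| Two-way Gaussian IC | some two adjacent | unbounded |

## V. Conclusion

In single-antenna two-way Gaussian networks with messages between neighbors, adaptation can give an unbounded gain exactly when the graph has a cycle. On forests, the polytope (1)–(3) gives the capacity region exactly in the deterministic model and to within a constant in the Gaussian model. In particular, deleting any one edge of the two-way IC makes the gain from adaptation bounded.

We have not optimized the constant, and we do not know whether the gain on forests can be bounded in terms of $\Delta$ alone. For a general graph, it also remains open which sets of adaptive nodes keep the gain bounded.
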